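# Acceleration Factors and Lower Bounds on Quadratics for a Dai–Liao Conjugate Gradient Method with a Scalar Hessian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MSMDL method of Ivanov et al. takes the Dai–Liao parameter to be the larger of two numbers: one derived from a scalar Hessian approximation, and a safeguard with a constant $\theta>1/4$. We determine how much this rule can gain on convex quadratics scaled so that Armijo backtracking overshoots the line minimum. For two widely separated eigenvalues, fine backtracking and typical starts, MSMDL is asymptotically $1/\max\{\theta,2\theta-1\}$ times as fast as worst-case steepest descent, a factor below 4. The obstacle is the Hessian approximation itself. On two-eigenvalue problems with large condition number $\kappa$, and for $\theta<1/2$, the safeguard alone needs $O(\ln\kappa)$ iterations per digit, whereas MSMDL needs order $\kappa$ from typical starts. This separation holds for the published parameters. For MSMDL with nonnegative truncation, we extend the lower bound to every spectrum, with a loss exponential in the number of distinct eigenvalues. An example shows that this loss is necessary if arbitrary overshooting steps are allowed.

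## 1. Introduction and Overview of Related Results

We consider the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
for a uniformly convex $f$, and the conjugate gradient (CG) iterations
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{2}$$
Here $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Backtracking with $0<\beta<1$ and $0<\sigma<1/2$ takes as $\alpha_k$ the first of $1,\beta,\beta^2,\dots$ for which $f_{k+1}\le f_k+\sigma\alpha_kg_k^Td_k$.

The Dai–Liao (DL) family [2] uses
$$\beta_k=\frac{g_k^Ty_{k-1}-t_k\,g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}. \tag{3}$$
We write DL($\theta$) for the choice
$$t_k=t_k^\theta:=\theta\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}},\qquad\theta>\frac14, \tag{4}$$
due to Hager and Zhang [3, 4]. The values $\theta=2$ and $\theta=1$ give the untruncated CG-DESCENT and Dai–Kou (DK) [5] directions.

Ivanov et al. [1] *unify* (3) with a scaled gradient direction $-\mu_kg_k$. They solve $g_k^Td_k=-\mu_k\|g_k\|^2$ for the DL parameter and keep (4) as a safeguard:
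$$t_k=\max\{\tau_k,t_k^\theta\},\qquad \tau_k=\frac{(\mu_k-1)\|g_k\|^2s_{k-1}^Ty_{k-1}+g_k^Ty_{k-1}\,g_k^Ts_{k-1}}{(g_k^Ts_{k-1})^2}. \tag{5}$$
Their MSMDL method takes the *slope* $\mu_k$ from the Hessian approximation $\gamma_kI$ of [6]. With $\gamma_0=1$ and $\nu_k=1+\alpha_k-\alpha_k^2\in[1,5/4]$,
$$\mu_k=\frac{\nu_{k-1}}{\gamma_k},\qquad \gamma_{k+1}=2\gamma_k\frac{\gamma_k(f_{k+1}-f_k)+\alpha_k\nu_k\|g_k\|^2}{(\alpha_k\nu_k)^2\|g_k\|^2}. \tag{6}$$
A nonpositive $\gamma_{k+1}$ is *reset* to 1. The slope printed in [1] contains $\nu_k$, which is not known before $d_k$ is formed, so we use the latest available value. The published parameters are $\theta=0.26$, $\beta=0.8$ and $\sigma=10^{-4}$. MSMDL+ denotes the variant with $\beta_k$ replaced by $\max\{\beta_k,0\}$.

The closest earlier results concern exact line searches. Akaike [7] described the zigzag of steepest descent through ratios of gradient components, a device that we borrow. Forsythe [8] showed that restarted CG either terminates or converges at best linearly, and its limiting directions were recently settled in [9]. Crowder and Wolfe [10] and Powell [11] studied the linear convergence caused by a wrong initial direction. Worst-case examples for nonlinear CG and subspace methods appear in [12, 13]. Inexact steps, in the form of relaxed steepest descent, are studied in [14, 15]. None of these works gives the speed of (2)–(6), which differs from exact CG already for two eigenvalues.

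The contributions of this article, all for quadratics, are as follows:

1. We find the speed of the unified iterations for two eigenvalues, large $\kappa$ and scale, fine backtracking, and an initial gradient near the top eigenspace. MSMDL gains a factor below 4 over steepest descent (Theorem 1 and Corollary 1).
2. For two sufficiently large eigenvalues and $\theta<1/2$, deleting $\tau_k$ lowers the iterations per digit from order $\kappa$, for typical starts, to $O(\ln\kappa)$ (Theorem 2 and Corollary 2).
3. We prove lower bounds that hold on each sufficiently scaled instance, in any dimension. They cover MSMDL+ for every spectrum, and MSMDL when $\theta<1$ and the top of the spectrum is a narrow isolated cluster that dominates $g_0$ (Theorems 3 and 4). Theorem 5 shows that the dependence on dimension must be exponential for general overshooting steps.

Section 2 collects the basic identities and Section 3 contains the main results. Section 4 compares them with the data of [1], and Section 5 concludes. No convergence theorem of [1] is used.

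## 2. The Unified Dai–Liao Iterations on Quadratics

**Assumption 1.** The objective is $f(x)=\frac12x^TAx$, where $A$ is positive definite with extreme eigenvalues $m\le L$, and $x_0\ne0$. Moreover, $\omega:=2\beta(1-\sigma)>1$.

This assumption holds throughout. The published parameters give $\omega=1.59984$. Put $\kappa=L/m$, $c=1-1/(4\theta)$ and $\|v\|_A^2=v^TAv$.

Every vector generated is a polynomial in $A$ applied to $x_0$. We may therefore assume that $A$ is diagonal with $n$ distinct eigenvalues. The coordinate of $v$ belonging to the eigenvalue $\lambda$ is written $v^\lambda$. Define
$$G_k=\|g_k\|^2,\quad D_k=-g_k^Td_k,\quad e_k=\frac{d_k}{D_k},\quad\ell_k=\|s_k\|_A,\quad\omega_k=\frac{\alpha_k\|d_k\|_A^2}{D_k}. \tag{7}$$
Thus $\omega_k$ is the ratio of $\alpha_k$ to the exact step. With $\delta_k=\omega_k-1$ and $r_k=\delta_k/\omega_k$, direct calculation gives
$$\begin{gathered}g_{k+1}^Te_k=\delta_k,\qquad y_k^Te_k=\omega_k,\qquad g_{k+1}^Ts_k=r_k\ell_k^2,\\ \ell_k^2=\omega_k\alpha_kD_k,\qquad f_k-f_{k+1}=(1-\omega_k/2)\alpha_kD_k.\end{gathered} \tag{8}$$
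In particular, $g_{k+1}\neq0$ when $\omega_k>1$.

Let $\eta_k=\beta_kD_{k-1}/D_k$ and $\Gamma_{kj}=\eta_{j+1}\cdots\eta_k$, with $\Gamma_{kk}=1$. Then $e_k=-g_k/D_k+\eta_ke_{k-1}$, so
$$e_k=-\sum_{j\le k}\Gamma_{kj}\frac{g_j}{D_j},\qquad s_k=\frac{\ell_k^2}{\omega_k}e_k,\qquad\frac{G_k}{D_k}=1+\delta_{k-1}\eta_k. \tag{9}$$

**Lemma 1.** *If $2D_k<\|d_k\|_A^2$, backtracking returns $\omega_k\in[\omega,2-2\sigma]$.*

*Proof.* By (8), a step is accepted exactly when $\omega_k\le2-2\sigma$. The unit step is rejected, and therefore so is $\alpha_k/\beta$. □

Let $D_k^\theta$ and $\beta_k^\theta$ be the values obtained with $t_k=t_k^\theta$. The first bound in (10) is that of [4].

**Lemma 2.** *Let $\omega_{k-1}\in[\omega,2]$ and $t_k\ge t_k^\theta$. Then*
$$D_k\ge cG_k,\qquad D_k\ge(\theta-\tfrac14)r_{k-1}^2\|y_{k-1}\|^2. \tag{10}$$
*Rule (5) gives $D_k=\max\{\mu_kG_k,D_k^\theta\}$. Furthermore,*
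$$\|d_k\|_A^2\le CLD_k,\qquad C=C(\theta,\omega), \tag{11}$$
*in each of the following cases:*

- *$t_k=t_k^\theta$;*
- *$t_k=\tau_k$, with $1\le\mu_k\le1+\alpha_{k-1}$, $\alpha_{k-1}\le1\le L$ and $D_{k-1}\ge cG_{k-1}$.*

*Proof.* Omit the index $k-1$ on $s,y,r,\ell$. Let $v=g_k-(g_k^Ty/\omega_{k-1})e_{k-1}$, the part of $g_k$ that is $A$-orthogonal to $s$. Then $d_k=-v-t_krs$, and
$$\|d_k\|_A^2=\|v\|_A^2+t_k^2r^2\ell^2,\qquad D_k=g_k^Tv+t_kr^2\ell^2. \tag{12}$$
So $D_k$ increases with $t_k$ and equals $\mu_kG_k$ at $t_k=\tau_k$. Completing squares in
$$D_k^\theta=G_k-r\,g_k^Ty+\theta r^2\|y\|^2$$
gives (10).

Since $t_k^\theta\le\theta L$, in the first case $\|d_k\|_A^2\le L(G_k+\theta^2r^2\|y\|^2)\le CLD_k$.

In the second case $d_k=-g_k-(\mu_k-1)G_ke_{k-1}/\delta_{k-1}$, and the last term has $A$-norm at most $CG_k\ell/D_{k-1}$. Also $\ell^2\le2D_{k-1}$ and $\|g_k\|\le\|g_{k-1}\|+\sqrt L\,\ell\le C\sqrt{LD_{k-1}}$. Hence $\|d_k\|_A^2\le CLG_k\le CLD_k$. □

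When the steps are short, the Hessian approximation is reset at every second iteration.

**Lemma 3.** *In MSMDL or MSMDL+, suppose that $\omega_j\in[\omega,2-2\sigma]$ and $\alpha_j\le\sigma c/3$ for all $j<k$, and that $(2-\omega_j)D_j\le\frac54G_j$ for even $j<k$. Then, for $1\le j\le k$:*

- *if $j$ is odd, there is no reset, $\mu_j\le\sigma c$ and $t_j=t_j^\theta$;*
- *if $j$ is even, $\gamma_j$ is reset and $1\le\mu_j=\nu_{j-1}\le1+\alpha_{j-1}$.*

*Proof.* By (8), the value in (6) is
$$\gamma_{j+1}=\frac{2\gamma_j}{\alpha_j\nu_j}\left(1-\frac{\gamma_j(1-\omega_j/2)D_j}{\nu_jG_j}\right).$$
If $j$ is even and $\gamma_j=1$, the bracket is at least $3/8$. Thus $\gamma_{j+1}\ge3/(5\alpha_j)\ge5/(4\sigma c)$ and $\mu_{j+1}\le\sigma c$. By Lemma 2, the safeguard is selected. If $\gamma_j\ge5/(4\sigma c)$, the bracket is nonpositive and a reset follows. Induction from $\gamma_0=1$ finishes the proof. □

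## 3. Convergence Analysis

The letter $C$ denotes positive constants that depend only on the parameters of the statement being proved, and never on $A$, $x_0$ or $k$.

### 3.1. The Acceleration Factor

Let $n=2$, and measure speed by
$$\Phi_k=\frac{\kappa}{2k}\ln\frac{\|g_0\|}{\|g_k\|}.$$
The worst-case rate $(\kappa-1)/(\kappa+1)$ of steepest descent corresponds to $\Phi_k\to1+O(\kappa^{-2})$.

**Theorem 1.** *Let $\theta>1/4$, $M\ge1$ and $0<\rho<1$. There are $\varepsilon,C>0$, depending only on $\theta,M,\rho$, with the following property. Let $n=2$ and*
$$\xi:=2-\omega\le\varepsilon,\qquad\min\{\kappa,L\}\ge\frac1{\varepsilon\sigma},\qquad0<|g_0^m|\le\varepsilon|g_0^L|. \tag{13}$$
*Let $\vartheta_k\in[\theta,\max\{1,\theta\}]$ satisfy $\prod_{i=j+1}^k|1/\vartheta_i-1|\le M\rho^{k-j}$ for $0\le j<k$, and define*
$$z_0=1,\qquad z_k=\frac{1+(1-\vartheta_k)z_{k-1}}{\vartheta_k}. \tag{14}$$
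*Run (2), (3), (5) with backtracking. If*
$$|\max\{\theta,\mu_k\}-\vartheta_k|\le M\xi \tag{15}$$
*for $1\le k\le N$, then $\omega_k\in[\omega,2-2\sigma]$, $\alpha_k\le9/L$ and $D_k\le CG_k$ for $k\le N$. If (15) holds for all $k$, then*
$$\limsup_{k\to\infty}\Big|\Phi_k-\frac1k\sum_{j<k}z_j\Big|\le C\xi .$$

For $x_0$ uniformly distributed on a circle about the origin, the last condition in (13) fails with probability $O(1/(\varepsilon\kappa))$.

*Proof.* The product condition bounds $|z_k|$. If $\theta\le1$, then $z_k\ge1$. If $\theta>1$, then $z_k\to1/(2\theta-1)$. Hence $z_k\ge2z_*>0$ for $k\ge k_0$, where $z_*$ and $k_0$ depend only on $\theta$.

Write
$$w_k=(g_k^m/g_k^L)^2,\qquad d_k=-p_k(Z_kg_k^m,\;g_k^L),\qquad E_k=w_k+\xi,$$
so that $p_0=Z_0=1$. We prove by induction that
$$0<w_k\le\sqrt\varepsilon,\qquad|Z_k-z_k|\le z_*,\qquad p_k\ge1/4. \tag{16}$$

Assume (16) up to $k$. The exact step is $(1+Z_kw_k)/\big(p_kL(1+Z_k^2w_k/\kappa)\big)$, which is at most $4.5/L$. So Lemma 1 applies and $\alpha_k\le9/L$. Putting $a=\alpha_kp_kL$, we have
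$$a=\omega_k\frac{1+Z_kw_k}{1+Z_k^2w_k/\kappa},\qquad g_{k+1}^L=(1-a)g_k^L,\qquad g_{k+1}^m=\Big(1-\frac{aZ_k}{\kappa}\Big)g_k^m. \tag{17}$$

Both $a-2$ and $r_k-\frac12$ are $O(E_k)$. After division by $(g_k^L)^2$, the quantities $G_{k+1}$, $g_{k+1}^Ty_k$, $\|y_k\|^2$ and $Lg_{k+1}^Ts_k$ equal $1,2,4$ and $2$, up to $O(E_k)$. Therefore $D_{k+1}^\theta/G_{k+1}=\theta+O(E_k)$. Lemma 2 and (15) give
$$D_{k+1}/G_{k+1}=\vartheta_{k+1}+O(E_k).$$
It follows that $d_{k+1}=-g_{k+1}+BLs_k$ with $B=(1-\vartheta_{k+1})/2+O(E_k)$. Comparing coordinates,
$$\begin{aligned}p_{k+1}&=1+\frac{Ba}{1-a}=\vartheta_{k+1}+O(E_k),\\ p_{k+1}Z_{k+1}&=1+\frac{BaZ_k}{1-aZ_k/\kappa}=1+(1-\vartheta_{k+1})Z_k+O(E_k).\end{aligned}$$
Subtracting (14) and using the product condition, we obtain
$$|Z_{k+1}-z_{k+1}|\le C\sum_{j\le k}\rho^{k-j}E_j. \tag{18}$$
For small $\varepsilon$, this proves the last two parts of (16) at $k+1$.

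Put $\xi_k=2-\omega_k\in[2\sigma,\xi]$, and note that $1/\kappa\le\varepsilon\xi_k$. By (17),
$$\ln(w_{k+1}/w_k)=2\xi_k-4Z_kw_k+O(\xi_k^2+w_k^2+1/\kappa).$$
So $w_k/2\le w_{k+1}\le2w_k$ always, and for $k\ge k_0$,
$$\sigma-Cw_k\le\ln(w_{k+1}/w_k)\le3\xi-3z_*w_k. \tag{19}$$
Consequently $w_{k+1}\le\max\{2^{k_0}w_0,4\xi/z_*\}\le\sqrt\varepsilon$, which closes the induction.

Now let (15) hold for all $k$. By (19), $\inf_kw_k>0$, and $w_k\le4\xi/z_*$ for large $k$. Then (17) and (18) give
$$\ln|g_{k+1}^m/g_k^m|=-(2z_k+O(\xi))/\kappa$$
for large $k$. Since $\|g_k\|/|g_k^m|$ is bounded, summation proves the theorem. □

**Corollary 1.** *Let $n=2$ and let (13) hold with a sufficiently small $\varepsilon=\varepsilon(\theta)$. Up to an error $C(\theta)\xi$, every limit point of $\Phi_k$*

1. *equals $1/\max\{\theta,2\theta-1\}<4$ for MSMDL;*
2. *equals $1/(2\theta-1)$ for DL($\theta$), if $\theta>1/2$;*
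3. *is at most $1/(2\theta-1)$ for (5) with any slopes $\mu_k\in[0,1]$, if $\theta>1/2$.*

*Proof.* For MSMDL take $M=9$, with $\vartheta_k=\theta$ for odd $k$ and $\vartheta_k=\max\{1,\theta\}$ for even $k$. The product condition holds with $\rho=\max\{1/2,1-1/\theta\}$. If (15) holds up to $N$, Theorem 1 supplies the hypotheses of Lemma 3. That lemma gives (15) at $N+1$, because $c\le\theta$ and $9/L\le9\xi$.

For $\theta\le1$, the sequence (14) alternates between $1$ and $(2-\theta)/\theta$, with mean $1/\theta$. For $\theta>1$ it tends to $1/(2\theta-1)$.

For the other parts take $\vartheta_k=\max\{\theta,\mu_k\}$, noting that DL($\theta$) is the case $\mu_k=0$. Then $|1/\vartheta_k-1|\le|1/\theta-1|<1$. A constant sequence $\vartheta_k=\theta$ gives $z_k\to1/(2\theta-1)$. For $\theta\le1$, increasing any $\vartheta_j$ cannot increase $z_k$. □

### 3.2. The Safeguard Alone

For $\vartheta_k\equiv\theta<1/2$, the sequence (14) grows geometrically. The resets of MSMDL interrupt this growth, and the next theorem shows what is lost.

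**Theorem 2.** *Let $n=2$, $1/4<\theta<1/2$ and $m>2/c$. From every starting point, DL($\theta$) with backtracking satisfies $f_{k+N}\le f_k/2$ for all $k$, where $N=\lceil C\ln(2\kappa)\rceil$ and $C=C(\theta,\sigma,\beta)$.*

*Proof.* We have $D_k/\|d_k\|_A^2\le G_k/(mD_k)\le1/(cm)$, so Lemmas 1 and 2 apply at every step. Given the factors $\omega_k$, the iterates do not depend on the scale of $f$. Normalize $L=1$, so that $m=1/\kappa$, and put $\Delta_k=f_k-f_{k+1}$. By (8), (10) and (11), with $y_{-1}=0$,
$$G_k+\ell_k^2+\|d_k\|_A^2+\|y_{k-1}\|^2\le C\Delta_k. \tag{20}$$

Call step $k$ *poor* if $\Delta_k<\varepsilon f_k$, where $\varepsilon$ is a small constant. It suffices to show that at most $C\ln(2\kappa)$ consecutive steps are poor.

In a poor step, (20) gives $(x_k^L)^2<f_k$ and $\ell_k^2<f_k$. Hence $m(x_k^m)^2>f_k>m(s_k^m)^2$. Thus $g^m$ keeps its sign during the step, and
$$(g_k^m)^2\ge mf_k. \tag{21}$$
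Together with (20), this also gives $m\le C\varepsilon\le\theta$. Call a step *forward* if $g_k^ms_k^m<0$.

*Case 1: poor steps that are not forward.* Here $|x^m|$ does not decrease, so
$$(x_k^L)^2-(x_{k+1}^L)^2\ge2\Delta_k\ge\big((x_k^L)^2+(g_k^m)^2\big)/C.$$
Along consecutive such steps starting at $j$, the number $(x_k^L)^2$ therefore decays geometrically from at most $2f_j$. By (21) it stays above $mf_j/C$. So there are at most $C\ln(2\kappa)$ of them.

*Case 2: poor forward steps.* Put $P=-g_{k+1}^ms_k^m/\ell_k^2>0$ and $r=r_k$. By (8), $g_{k+1}^Ls_k^L=(r+P)\ell_k^2$, so $s_k^L\ne0$. Define $\psi_k=m(s_k^m/s_k^L)^2$. Then $g_{k+1}^L=(r+P)(1+\psi_k)s_k^L$. Also $d_{k+1}=-g_{k+1}+Bs_k$, where
$$B=r+(1-m)P-\theta r\|y_k\|^2/\ell_k^2\in[(1-\theta)(r+P),\;r+P].$$
Hence step $k+1$ is forward too, and
$$|d_{k+1}^m|=|g_{k+1}^m|+B|s_k^m|,\qquad|d_{k+1}^L|\le(\theta+\psi_k)(r+P)|s_k^L|.$$
Suppose that step $k+1$ is also poor. These relations, with (20) and (21), give
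$$\psi_{k+1}\ge\Big(\frac{1-\theta}{\theta+\psi_k}\Big)^2\psi_k,\qquad\psi_{k+1}\ge\frac{m(g_{k+1}^m)^2}{\|d_{k+1}\|_A^2}\ge\frac{m^2}{C}.$$

The vector $\hat g=g_{k+1}-ry_k$ is orthogonal to $s_k$, and $|\hat g^m|\ge|g_{k+1}^m|$. Therefore
$$\psi_kf_{k+1}\le\psi_k(\hat g^m)^2/m=(\hat g^L)^2\le C\Delta_{k+1}\le C\varepsilon f_{k+1}.$$
For small $\varepsilon$ we get $\psi_k\le1/2-\theta$, and so $\psi_{k+1}\ge4(1-\theta)^2\psi_k$. This factor exceeds 1. Thus $\psi_k$ grows geometrically from $m^2/C$ while staying below $1/2$, which allows at most $C\ln(2\kappa)$ steps.

A sequence of poor steps consists of Case 1 steps followed by Case 2 steps, so the proof is complete. □

### 3.3. Lower Bounds in Any Dimension

We now allow any $\omega>1$ and any $n$. Put $R_0=g_0^TAg_0/G_0$. Hölder's inequality gives $R_0\ge L(|x_0^L|/\|x_0\|)^{2/3}$.

The next theorem says that overshooting DL iterations which lose their memory cannot cross a wide spectral gap. The individual factors $\eta_k$ may be large. For example, MSMDL with $\theta=0.26$ has $\eta_k\approx2.85$ at odd steps in the setting of Corollary 1.

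**Theorem 3.** *Let $\theta>1/4$, $\omega>1$, $M\ge1$ and $0<\rho<1$. There is $K=K(\theta,\omega,M,\rho)$ with the following property. Consider (2) for $k\le N$, with any steps such that $\omega_k\in[\omega,2]$. Suppose that*
$$|\Gamma_{kj}|\le M\rho^{k-j}\qquad(0\le j\le k\le N), \tag{22}$$
*and that one of the following holds:*

*(a) $t_k\ge t_k^\theta$ for all $1\le k\le N$;*

*(b) $\beta_k\ge0$ for all $1\le k\le N$, and $t_k\ge t_k^\theta$ whenever $\beta_k>0$.*

*If $0<b\le R_0$ and $A$ has no eigenvalue in $(b/K,b)$, then for all $k\le N$ and all eigenvalues $\lambda<b$,*
$$\alpha_k\le\frac Kb,\qquad|g_{k+1}^\lambda-g_k^\lambda|\le\frac{K\lambda}{b}|g_k^\lambda|.$$

*Proof.* Let $v^S$ and $v^F$ be the parts of $v$ belonging to $\lambda<b$ and to $\lambda\ge b$. Put $\zeta=\rho^{-1/4}$ and
$$S_k=\|g_k^S\|,\qquad H_k=\sum_\lambda\frac{(g_k^\lambda)^2}{\max\{\lambda,b\}},\qquad V_k=\max\{H_k,H_{k-1}\},$$
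with $V_0=H_0$. We prove by induction on $k$ that
$$\ell_k^2\le\frac{K_0}{b}\zeta^{2(k-j)}D_j\qquad(0\le j\le k). \tag{23}$$
Here $K_0\ge1$ is fixed at the end, $K_1=K_0M/(1-\zeta^{-1})$ and $K=K_1^2$. No constant $C$ below depends on $K_0$.

*Step 1.* If (23) holds up to the index $i$, then for $\lambda<b$,
$$|s_i^\lambda|\le\frac{K_1}{b}|g_i^\lambda|,\qquad g_{i+1}^\lambda\in[\zeta^{-1},\zeta]\,g_i^\lambda. \tag{24}$$
Indeed, by induction $|g_j^\lambda|\le\zeta^{i-j}|g_i^\lambda|$ for $j\le i$. The $j$th term of $s_i^\lambda$ in (9) is then at most $(K_0M/b)\zeta^{j-i}|g_i^\lambda|$ in modulus, which gives the first claim. The second follows from $\lambda K_1/b\le1/K_1\le1-\zeta^{-1}$.

Relations (23) with $j=k$ and (24) imply the theorem. Now assume (23) for all indices below $k$. By (9), (22), (24) and $D_j\ge cG_j$,
$$S_i\|e_{i-1}\|\le C\qquad(1\le i\le k). \tag{25}$$

*Step 2.* We claim that
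$$\ell_i^2\le CV_i,\qquad bV_i\le CD_i\qquad(0\le i\le k). \tag{26}$$
For $i=0$, Cauchy–Schwarz gives $G_0\le(R_0+b)H_0$. So $\ell_0^2\le4G_0/R_0\le8H_0$, and $bH_0\le D_0$. For $i\ge1$ write $\ell=\ell_{i-1}$ and $y=y_{i-1}$.

*Case 1: $t_i\ge t_i^\theta$.* By (10), $bV_i\le2G_i+2\|y\|^2\le CD_i$.

Take $v$ as in (12). Since $\|y\|\|e_{i-1}\|\ge1$, (25) gives $S_i\le C\|y\|$. Using (25) again,
$$(g_i^S)^Tv^S\le C\|g_i\|\|y\|\le D_i/2+C\|y\|^2.$$
From (12) we also have
$$(g_i^F)^Tv^F\le\sqrt{H_i}\,\|d_i\|_A,\qquad\theta\|y\|^2\le t_i\ell^2\le C\ell\|d_i\|_A.$$
Inserting these bounds into the formula for $D_i$ in (12) yields
$$\ell_i=\omega_iD_i/\|d_i\|_A\le C(\sqrt{H_i}+\ell).$$
Finally, $\|s_{i-1}^F\|_A\le\sqrt{H_i}+\sqrt{H_{i-1}}$, and (24) gives $\|s_{i-1}^S\|_A^2\le(b/K)(K_1/b)^2S_{i-1}^2\le H_{i-1}$. Hence $\ell\le3\sqrt{V_i}$, and (26) follows.

*Case 2: (b) holds and $\beta_i=0$.* All the products $\Gamma$ are nonnegative, so (9) and (24) give $(g_i^S)^Te_{i-1}^S\le0$. By (8),
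$$(g_i^F)^Te_{i-1}^F\ge\omega-1.$$
Since $\|e_{i-1}\|_A=\omega_{i-1}/\ell$, this implies $\ell\le C\sqrt{H_i}$. The triangle inequality gives $\sqrt{H_{i-1}}\le\sqrt{H_i}+\ell$, so $bV_i\le CG_i=CD_i$.

With (25), the same inequality implies $S_i\le C\|g_i^F\|$. Thus
$$\ell_i=\omega_iG_i/\|g_i\|_A\le C\|g_i^F\|^2/\|g_i^F\|_A\le C\sqrt{H_i}.$$

*Step 3.* The function $2f-H=\sum_{\lambda<b}\lambda(1-\lambda/b)(x^\lambda)^2$ is convex in $x$, and $f_{i+1}\le f_i$. Hence $H_{i+1}\le H_i+2S_i\|s_i^S\|$.

Put $h_j=S_j^2/(bV_j)\le1$. By (9), (22), (24) and (26),
$$V_{i+1}\le V_i\Big(1+C\sum_{j\le i}\zeta^{j-i}h_j\Big)\qquad(i<k).$$
Multiplying these inequalities gives a constant $C_1$ such that
$$V_k\le V_l\exp\Big(C_1+C_1\sum_{l<i<k}h_i\Big)\qquad(l\le k).$$

Let $h_*=\min\{1,\ln\zeta/C_1\}$ and fix $j\le k$. Take the largest $l\in(j,k]$ with $h_l\ge h_*$, or $l=j$ if there is none. Then $V_k\le e^{C_1}\zeta^{k-l}V_l$. If $l>j$, then also
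$$V_l\le S_l^2/(bh_*)\le\zeta^{2(l-j)}V_j/h_*.$$
In both cases $V_k\le C\zeta^{2(k-j)}V_j$. By (26), inequality (23) holds with a constant $C$ in place of $K_0$. Choosing $K_0$ to be this constant closes the induction. □

Call a run of MSMDL *regular* if $t_k=\tau_k$ at every reset.

**Theorem 4.** *There are $K,\varepsilon>0$, depending only on $\theta,\sigma,\beta$, such that the following hold with backtracking.*

*(i) Let $A$ have $n$ distinct eigenvalues, and let $R_0\ge K^n$. Every run of MSMDL+, and every regular run of MSMDL, satisfies*
$$|g_k^\lambda|\ge(1-K^n\lambda/R_0)^k|g_0^\lambda|\qquad(\lambda\le R_0/K^n). \tag{27}$$

*(ii) Let $\theta<1$, $L\ge1/\varepsilon$ and $R_0\ge L/2$. Let the spectrum lie in $(0,\varepsilon L]\cup[(1-\varepsilon)L,L]$, with $n$ arbitrary. Then every run of MSMDL is regular and satisfies*
$$|g_k^\lambda|\ge(1-K\lambda/L)^k|g_0^\lambda|\qquad(\lambda\le\varepsilon L).$$

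*In both cases the resets occur exactly at the even indices $k\ge2$, and $f_{k+1}\le(1-1/(K\kappa))f_k$.*

*Proof.* Put $B=1/(c(\omega-1))$, and let $K'$ be the constant of Theorem 3 for $M=2B$ and $\rho=1/2$. Suppose that $b\le R_0$, that $(b/K',b)$ contains no eigenvalue, and that
$$K'/b\le\min\{\sigma c/3,\;(\omega-1)/(4B)\}.$$
For MSMDL+ and for regular runs, we show by induction that $\omega_k\in[\omega,2-2\sigma]$ and $\alpha_k\le K'/b$, and that $D_k\le\frac54G_k$ for even $k$.

Assume this below $k$, so that Lemma 3 applies. At an even index $2\le j\le k$, a regular run has $D_j=\nu_{j-1}G_j$, while MSMDL+ has $d_j=-g_j$. In either case $D_j\le\frac54G_j$, and (9) gives
$$|\eta_j|\le\alpha_{j-1}/(\omega-1)\le1/(4B). \tag{28}$$
At odd indices $|\eta_j|\le B$, by (9) and (10). So (22) holds up to $k$.

Apply Theorem 3 with the trial value $\omega_k=2$ for the last step. It gives $2D_k/\|d_k\|_A^2\le K'/b<1$, and Lemma 1 closes the induction. Thus Theorem 3 applies to the whole run. Moreover, (11), which is trivial for $d_k=-g_k$, gives $\alpha_k\ge1/(CL)$. Hence $f_k-f_{k+1}\ge G_k/(CL)\ge f_k/(C\kappa)$.

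(i) Since $L\ge R_0$, one of the $n$ intervals $(R_0K^{-j-1},R_0K^{-j})$, $0\le j<n$, contains no eigenvalue. Take $b$ to be its right endpoint. Then $b\ge R_0K^{1-n}\ge K$, so the argument above applies for large $K$ and gives (27).

(ii) Take $b=L/2$. It suffices to prove that $\beta_k^\theta>0$ for all $k\ge1$, because then $D_k^\theta<G_k\le\mu_kG_k$ at each reset. Assume this up to the index $k\ge0$. The run is then regular up to $k$, and the preceding estimates are available. By (8),
$$\frac1Lg_{k+1}^TAe_k=\delta_k-\sum_\lambda\Big(1-\frac\lambda L\Big)g_{k+1}^\lambda e_k^\lambda .$$

By (11), $\|e_k^F\|\le C/\sqrt{D_k}$. Since $\alpha_k\le C/L$, we also have $\|g_{k+1}\|\le\|g_k\|+\sqrt L\,\ell_k\le C\sqrt{D_k}$. So the top cluster contributes at most $C\varepsilon$ to the sum.

By (9), the other eigenvalues contribute
$$-\sum_{j\le k}\frac{\Gamma_{kj}}{D_j}\sum_{\lambda<b}\Big(1-\frac\lambda L\Big)g_{k+1}^\lambda g_j^\lambda .$$
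By (24), the inner sum lies in $[0,2^{(k+1-j)/4}G_j]$, so only negative $\Gamma_{kj}$ matter. Such a product contains a factor with even index, and that factor is $O(1/L)$ by (28). Applying (22) on either side of it gives $|\Gamma_{kj}|\le C2^{j-k}/L$. This contribution is therefore at most $C/L\le C\varepsilon$.

For small $\varepsilon$ we conclude that $g_{k+1}^TAe_k>\theta\delta_kL$. Multiplication by $\ell_k^2/\omega_k$ gives $g_{k+1}^Ty_k>\theta r_k\|y_k\|^2$, that is, $\beta_{k+1}^\theta>0$. □

Theorem 2 and Theorem 4(ii) give the following separation, which covers the published parameters.

**Corollary 2.** *Let $n=2$, $1/4<\theta<1/2$, $m>2/c$, $R_0\ge L/2$ and $g_0^m\ne0$, and let $\kappa\ge\kappa_0(\theta,\sigma,\beta)$. As $\epsilon\to0$, the number of iterations needed to reach $f_k\le\epsilon f_0$ is*
$$\Theta\big(\kappa\ln(1/\epsilon)\big)\ \text{ for MSMDL},\qquad O\big(\ln\kappa\,\ln(1/\epsilon)\big)\ \text{ for DL}(\theta).$$

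### 3.4. The Dependence on Dimension

**Theorem 5.** *Let $\theta=0.26$. Take $\beta_k=0$ for even $k$ and $\beta_k=\beta_k^\theta$ for odd $k$, as MSMDL+ does in Theorem 4. For every $n$ there are*

- *a matrix $A$ with $n$ distinct eigenvalues and $\kappa\ge2^{n-1}$,*
- *a starting point with $R_0>L/2$ and $g_0^m\ne0$, and*
- *factors $\omega_k\in[8/5,2]$,*

*such that $g_{k+2}=\frac35g_k$ for all large even $k$.*

Such runs satisfy (b) and (22), so they obey a bound of the form (27) by the same choice of gap. Theorem 5 shows that, for them, $K^n$ cannot be replaced by a number below $2^{n-1}/5$. The steps are chosen freely in the stated range and are not claimed to come from backtracking.

*Proof.* A *cycle* consists of a gradient step with factor 2 and a DL($\theta$) step with factor $\omega'$. If it starts at the gradient $g$, put
$$h=\frac{2g^Tg}{g^TAg},\qquad q=0.87\,\frac{g^TA^2g}{g^TAg}.$$
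Then $\beta^\theta=hq-1\ge0.74$, and the second direction is $h(A-qI)g$. So the cycle maps $g$ to $p(A)g$, where
$$p(\lambda)=1-h\lambda+\omega'a\lambda(\lambda-q),\qquad a=\frac{\sum_\lambda(h\lambda-1)(\lambda-q)(g^\lambda)^2}{\sum_\lambda\lambda(\lambda-q)^2(g^\lambda)^2}>0.$$

First take the eigenvalues $l=2/5$ and $1$, with $w=(g^l/g^1)^2\in[0,5/8]$. Then $h\in[2,2.6]$ and $q\in[0.7656,0.87]$. The number $a$ is a weighted mean of $\phi=(h-1)/(1-q)>4$ and $(1-hl)/(l(q-l))<1.4$, so $a\le\phi$.

The top component is annihilated when $\omega'=\omega^*(w):=\phi/a$. We have $\omega^*(0)=1$. At $w=5/8$,
$$h=2.6,\qquad q=0.7656,\qquad a=4.141\ldots,\qquad\omega^*=1.648\ldots\in(8/5,2).$$

Call a cycle with $\omega'=8/5$ *ordinary*. Since $(1.16-1.4q)/(1-q)<0.38$, an ordinary cycle satisfies
$$p(1)+p(l)=2-1.4h+1.6a(1.16-1.4q)\le2-1.4h+0.61(h-1)\le-0.19.$$
Let $w_1\in(0,5/8)$ be the smallest solution of $\omega^*(w)=8/5$. On $[0,w_1)$ we have $p(1)>0$ and $|p(l)|\ge p(1)+0.19$. The map $w\mapsto w\,p(l)^2/p(1)^2$ therefore takes $(0,w_1)$ onto $(0,\infty)$, and it multiplies $w$ by a factor uniformly greater than 1.

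Successive preimages of $5/8$ thus tend to zero. From each of them, finitely many ordinary cycles and one annihilating cycle remove the top component. By continuity, the same is true for all $l$ near $2/5$.

We now construct, by induction on $n$, a run that leaves only the lowest component after finitely many cycles. The case $n=1$ is trivial. Given such a run with lowest eigenvalue $m'$, let $P$ be the product of its cycle polynomials. Add an eigenvalue $m=lm'$, with $l<1/2$ near $2/5$ and $P(m)\ne0$, and give it a small initial component $u$.

Repeat the run, adjusting $\omega'$ in each annihilating cycle so that the same component is removed. These factors depend continuously on $u$ and stay in $(8/5,2)$, and $R_0>L/2$ persists. At the end only the components $m$ and $m'$ remain. Their squared ratio is continuous in $u$, zero at $u=0$, and positive for small $u\ne0$. Choose $u$ so that this ratio is one of the preimages above, and continue until the component $m'$ is removed.

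Once a single component remains, each ordinary cycle multiplies it by $3/5$. □

## 4. Comparison with the Reported Numerical Experiments

No new computations were made. Corollary 1 predicts iteration counts in the proportion $3:1:0.26$ for CG-DESCENT, DK and MSMDL, if DK is run as DL(1).

Table 1 uses the counts in [1, Table 2]. Among the test functions made of identical two-variable blocks [16], it lists the four with the largest reported DK counts. Diagonal 4 is a quadratic with eigenvalues 1 and 100.

**Table 1.** Iteration counts divided by that of DK.

| Test function | CG-DESCENT | MSMDL |
|---|---|---|
| Diagonal 4 | 2.96 | 0.26 |
| Extended Maratos | 3.05 | 0.32 |
| Extended Freudenstein and Roth | 3.14 | 0.34 |
| Extended Beale | 2.93 | 0.18 |
| *Corollary 1* | 3 | 0.26 |

This agreement is only an illustration. The value $\beta=0.8$ lies outside the regime (13), and three of the functions are not quadratic.

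In [1, Table 4], resets occur in 49.1% of all iterations, and $\tau_k$ is selected in 49.3%. For regular runs as in Theorem 4, both frequencies tend to $1/2$.

## 5. Conclusion

On the quadratics considered here, the scalar Hessian approximation of MSMDL acts as a near-restart at every second iteration when $\theta<1$. For two eigenvalues and fine backtracking, this limits the asymptotic gain over steepest descent to $1/\theta<4$. For two eigenvalues and $\theta<1/2$, it replaces the logarithmic dependence on $\kappa$ of the safeguard by a linear one.

The constants in Theorems 3 and 4 are very large for $\theta$ near $1/4$. We have not determined whether Theorem 4(i) holds for MSMDL without regularity, or whether the runs of Theorem 5 can be realized by backtracking.

## References

[1] B. Ivanov, G. V. Milovanović, P. S. Stanimirović, A. M. Awwal, L. A. Kazakovtsev, and V. N. Krutikov, "A modified Dai–Liao conjugate gradient method based on a scalar matrix approximation of Hessian and its application," *Journal of Mathematics*, Article ID 9945581, 2023.

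[2] Y. H. Dai and L. Z. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods," *Applied Mathematics and Optimization*, vol. 43, pp. 87–101, 2001.

[3] W. W. Hager and H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search," *SIAM Journal on Optimization*, vol. 16, pp. 170–192, 2005.

[4] W. W. Hager and H. Zhang, "A survey of nonlinear conjugate gradient methods," *Pacific Journal of Optimization*, vol. 2, pp. 35–58, 2006.

[5] Y. H. Dai and C. X. Kou, "A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search," *SIAM Journal on Optimization*, vol. 23, pp. 296–320, 2013.

[6] B. Ivanov, P. S. Stanimirović, G. V. Milovanović, S. Djordjević, and I. Brajević, "Accelerated multiple step-size methods for solving unconstrained optimization problems," *Optimization Methods and Software*, vol. 36, pp. 998–1029, 2021.

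[7] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Annals of the Institute of Statistical Mathematics*, vol. 11, pp. 1–16, 1959.

[8] G. E. Forsythe, "On the asymptotic directions of the s-dimensional optimum gradient method," *Numerische Mathematik*, vol. 11, pp. 57–76, 1968.

[9] M. J. Colbrook, G. Stepaniants, and A. Townsend, "A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics," arXiv:2609.04659, 2026.

[10] H. Crowder and P. Wolfe, "Linear convergence of the conjugate gradient method," *IBM Journal of Research and Development*, vol. 16, pp. 431–433, 1972.

[11] M. J. D. Powell, "Some convergence properties of the conjugate gradient method," *Mathematical Programming*, vol. 11, pp. 42–49, 1976.

[12] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

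[13] I. Kuruzov, I. Dorofeev, and A. Gasnikov, "Forgetting matters: when subspace optimization accelerates without the strong convexity parameter," arXiv:2611.00727, 2026.

[14] L. Pronzato, H. P. Wynn, and A. A. Zhigljavsky, *Dynamical Search*, Chapman & Hall/CRC, 2000.

[15] M. Raydan and B. F. Svaiter, "Relaxed steepest descent and Cauchy–Barzilai–Borwein method," *Computational Optimization and Applications*, vol. 21, pp. 155–167, 2002.

[16] N. Andrei, "An unconstrained optimization test functions collection," *Advanced Modeling and Optimization*, vol. 10, pp. 147–161, 2008.
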